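# OBSERVATION COST OF NONEQUILIBRIUM IN NETWORKS OF ARBITRARY SIZE: SHARP WORST-CASE LAWS AT BOUNDED LOCAL DISSIPATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number $N^*$ of snapshots, taken at least $\tau$ apart, needed to distinguish a stationary Markov network from all hidden detailed-balance models. Known exponents concern a fixed network or commuting lifts of one. We determine the worst case over all finite networks, observed through arbitrary labels, whose entropy production rate is at most $\sigma$ at every state and whose labels show a fixed, sufficiently small cross-correlation asymmetry at unit lag. For at most $n$ states, the worst value of $\log N^*$ is $(2/\pi^2+o(1))\sigma\tau\log^2 n$ as $n\to\infty$, uniformly in $\tau\ge n$. With no bound on the size it is $(1/\pi+o(1))\sigma\tau\log^2\tau$. Thus local dissipation gives a size-independent snapshot budget, and the optimal budget is superexponential in $\tau$. For fully observed networks we obtain the same orders, without matching constants. A bound on the mean entropy production does not suffice. Finally, if the equilibrium models obey a speed limit on the two asymmetric observables, the cost is at most exponential in $\tau$ for every fully observed network, uniformly in its size and dissipation.

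**Mathematics Subject Classification (2020).** Primary 62M02; Secondary 60J27, 82C05, 47A12.

**Keywords.** nonequilibrium detection; entropy production; nonnormal generators; numerical range; harmonic measure; hidden Markov models.

## 1. Introduction

How well can a large network conceal its dissipation from a slow camera? Suppose that two observables of a stationary Markov network have visibly asymmetric cross-correlations at lag one, while the camera needs a time $\tau\gg1$ between frames. We ask how many frames are needed to exclude every hidden equilibrium explanation, and how this number depends on the size of the network.

Aznagulov [1] formulated this testing problem and found that the cost of a normal generator grows exponentially in $\tau$. Petkov [10] found the exponent for certain nonnormal generators, and constructed interacting families with an exponential upper bound independent of the number of sites. Those families are commuting lifts. General noncommuting interactions, and a joint limit in size and $\tau$, were left open in [10].

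We take that joint limit over all networks with a given asymmetry $\varepsilon$ and a given bound $\sigma$ on the entropy production rate at each state. In (1)–(3), $\sigma>0$ and the error level are fixed, and $\varepsilon>0$ is fixed and small enough in terms of $\sigma$.

(1) Among labelled networks with at most $n$ states, the largest cost is
$$\exp\big[(2/\pi^2+o(1))\,\sigma\tau\log^2n\big]$$
as $n\to\infty$, uniformly in $\tau\ge n$ (Theorem 7.1).

(2) Among labelled networks of all finite sizes, the largest cost is
$$\exp\big[(1/\pi+o(1))\,\sigma\tau\log^2\tau\big]$$
as $\tau\to\infty$ (Theorem 7.1).

(3) Among fully observed networks, the logarithm of the largest cost has order $\sigma\tau\log^2\min\{n,\tau\}$ as $\min\{n,\tau\}\to\infty$ (Theorem 8.1). For fully observed normal networks the exponent stays bounded in $n$.

(4) If only the mean entropy production is bounded, the exponent can grow as a power of $n$ (Proposition 8.3).

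(5) If the null models obey a speed limit $\kappa$ on the two observables, every fully observed network has cost at most $C_\alpha\varepsilon^{-4}e^{71\kappa\tau/\varepsilon^2}$, whatever its size, interactions or dissipation (Theorem 9.1).

For the upper bounds in (1)–(3), dissipation confines the numerical range of the generator to a parabola. This limits the growth of correlations in complex time, and therefore their decay in real time. For the lower bounds, a rotor is driven through a reversible environment. Its coefficients are boundary values of an analytic function, which makes the first angular harmonic triangular and moves all its eigenvalues far to the left.

**Scope.** The laws describe worst cases. The extremal networks have all rates positive and are not local spin systems. As in [1, 10], the test may depend on the target and only snapshots are counted; our tests may wait a long time between pairs of snapshots. Result (5) restricts the null class, whereas (1)–(4) do not. We do not determine the leading constant under full observation, or the crossover between the constants in (1) and (2).

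## 2. Setting

The time unit is fixed and logarithms are natural. For a stationary law $\pi$, write $\pi(v)$ for the mean of $v$, $\Pi v=\pi(v)\mathbf 1$, and $\langle u,v\rangle=\pi(\bar uv)$. Unmarked norms are Hilbert norms, and $Q^\sharp$ is the adjoint of $Q$ in $L^2(\pi)$. To *refresh* a variable is to resample it from its stationary law. Refreshing a whole chain at rate one adds $\Pi-I$ to its generator.

**Definition 2.1** (Targets and cost)**.** A *target* is a stationary finite irreducible chain with row generator $Q$, together with a deterministic label map. We assume that $Q_{xy}>0$ implies $Q_{yx}>0$. The target is *fully observed* if the label map is the identity. The null class $\mathcal H$ consists of all finite stationary detailed-balance chains, possibly reducible, with deterministic labels in the same alphabet.

A procedure reads the label at times separated by at least $\tau$. It chooses its gaps, stopping and decision from the past record and private randomness. For $0<\alpha<1/2$, the cost $N^*$ is the infimum of the expected number of sampled transitions under the target. The infimum runs over procedures that stop and reject with probability at most $\alpha$ under each member of $\mathcal H$ and at least $1-\alpha$ under the target.

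For fully observed targets this is [10, Definition 2.1].

**Definition 2.2** (Local dissipation and asymmetry)**.** Put $a_{xy}=\pi_xQ_{xy}$. The *local dissipation* at $x$ is
$$\sigma_x=\frac1{2\pi_x}\sum_{y\ne x}(a_{xy}-a_{yx})\log\frac{a_{xy}}{a_{yx}},$$
with absent edges omitted. The usual entropy production rate is $\sum_x\pi_x\sigma_x$. For functions $f,g$ of the label with values in $[-1,1]$, the *asymmetry* is
$$h(t)=\tfrac12\big(\langle f,e^{tQ}g\rangle-\langle g,e^{tQ}f\rangle\big).$$
A target is *$(\sigma,\varepsilon)$-admissible* if $\max_x\sigma_x\le\sigma$ and $|h(1)|\ge\varepsilon$ for some such $f,g$.

Let $W_n(\tau)$ be the supremum of $N^*$ over admissible targets with at most $n$ states, and let $W_\infty=\sup_nW_n$. Let $W_n^{\rm id}$ be the corresponding supremum over fully observed targets. All $o(1)$ terms may depend on the fixed parameters $\sigma,\varepsilon,\alpha$.

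We use two standard facts. First, $(a-b)\log(a/b)$ is convex and homogeneous of degree one, hence subadditive. So local dissipation is subadditive over sums of generators with a common stationary law.

Second, suppose that some null has the same initial label law as the target. Suppose also that, for every past record and every next gap of at least $\tau$, the conditional law of the next label under the target has relative entropy at most $\mathcal I$ with respect to that under the null. Then
$$N^*\ge\mathcal I^{-1}(1-2\alpha)\log\frac{1-\alpha}{\alpha}.\tag{1}$$
This is the stopped-history bound of [1] and [10, Section 7.2]. By the chain rule, the record truncated at step $M$ has relative entropy at most $\mathcal I$ times the expected count. Apply data processing to the event of rejection by step $M$, and let $M\to\infty$. We bound $\mathcal I$ using $D_{\rm KL}(p\|r)\le\sum_j(p_j-r_j)^2/r_j$.

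## 3. Persistence of asymmetry

Throughout this section $\max_x\sigma_x\le\sigma$. The function $h$ is entire, and $|h(t)|\le1$ for $t\ge0$.

**Lemma 3.1** (Parabolic numerical range)**.** *For every complex $v$,*
$$(\operatorname{Im}\langle v,Qv\rangle)^2\le\sigma\|v\|^2\operatorname{Re}\langle v,-Qv\rangle.$$
*Consequently,*
$$\log|h(z)|\le\frac{\sigma(\operatorname{Im}z)^2}{4\operatorname{Re}z},\qquad\operatorname{Re}z>0.\tag{2}$$

*Proof.* Put $s_{xy}=(a_{xy}+a_{yx})/2$ and $J_{xy}=a_{xy}-a_{yx}$. Stationarity gives
$$\mathcal E:=\operatorname{Re}\langle v,-Qv\rangle=\sum_{x<y}s_{xy}|v_x-v_y|^2,\qquad
\operatorname{Im}\langle v,Qv\rangle=\sum_{x<y}J_{xy}\operatorname{Im}(\bar v_xv_y).$$
We have
$$|\operatorname{Im}(\bar v_xv_y)|^2\le\tfrac12(|v_x|^2+|v_y|^2)|v_x-v_y|^2,\qquad
\frac{J_{xy}^2}{s_{xy}}\le J_{xy}\log\frac{a_{xy}}{a_{yx}}.$$
Cauchy–Schwarz now gives the first assertion. It implies
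$$\operatorname{Re}\langle v,zQv\rangle\le-\mathcal E\operatorname{Re}z+|\operatorname{Im}z|\sqrt{\sigma\mathcal E}\,\|v\|\le\frac{\sigma(\operatorname{Im}z)^2}{4\operatorname{Re}z}\|v\|^2.$$
Differentiate $\|e^{szQ}v\|^2$ for $0\le s\le1$ and use $|h(z)|\le\|e^{zQ}\|$. □

Let $\varphi(w)=(w-1)/\log w$. This function is analytic in the right half-plane and extends continuously to its closure. It increases on the positive axis, and $\varphi(1)=1$.

**Lemma 3.2** (Continuation from long lags)**.** *There is an absolute constant $C$ such that, for $R\ge2$,*
$$\log|h(1)|\le\frac{\sigma}{\pi^2}\log R+C\sigma+\frac{2\sqrt{R^2-1}}{\pi R^2}\int_0^{\pi/2}\log\big|h(\varphi(R\sec x))\big|\cos x\,dx.\tag{3}$$

*Proof.* For $\operatorname{Re}w\ge0$ and $w\ne0$,
$$\operatorname{Re}\frac1{\varphi(w)}=\operatorname{Re}\int_0^\infty\frac{ds}{(s+1)(s+w)}\ge\frac12\int_1^\infty\frac{ds}{(s+|w|)^2}=\frac1{2(1+|w|)}.$$
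On the imaginary axis the exact value is
$$\operatorname{Re}\frac1{\varphi(\pm is)}=\frac{\pi s/2-\log s}{1+s^2},\qquad s>0.$$
Also $(\operatorname{Im}\varphi)^2/\operatorname{Re}\varphi\le1/\operatorname{Re}(1/\varphi)$. By (2), the subharmonic function $u=\log|h\circ\varphi|$ therefore satisfies
$$u(w)\le\frac\sigma2(1+|w|),\qquad u(\pm is)\le\frac{\sigma s}{2\pi}+C\sigma\log(2+s).\tag{4}$$

The map $\zeta=w/\sqrt{R^2-w^2}$ sends the right half-plane slit along $[R,\infty)$ onto the right half-plane. Infinity corresponds to $\zeta=\pm i$, where (4) gives $u\le O(|\zeta\mp i|^{-1/2})$. By the Phragmén–Lindelöf principle, $u$ is bounded by the Poisson integral of its boundary values. Changing variables back, and using $u(\bar w)=u(w)$, gives
$$u(1)\le\frac{2\sqrt{R^2-1}}\pi\left[\int_0^\infty\frac{u(is)\,ds}{(1+s^2)\sqrt{R^2+s^2}}+\int_R^\infty\frac{u(t)\,dt}{(t^2-1)\sqrt{t^2-R^2}}\right].$$
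By (4), the first term is at most
$$\frac\sigma{\pi^2}\int_0^\infty\frac{\min\{s,R\}}{1+s^2}\,ds+C\sigma\le\frac\sigma{\pi^2}\log R+C'\sigma.$$
In the second term $u\le0$, so we may replace $t^2-1$ by $t^2$. The substitution $t=R\sec x$ gives (3). □

The number of states enters through the next estimate.

**Lemma 3.3** (Interpolation with $n$ modes)**.** *Suppose that $Q$ has at most $n$ states, $K\ge1$, and $|h(t)|\le e^{-K\tau}$ for all $t\ge\tau$. Then*
$$|h(t)|\le4(18Kn)^ne^{-(K-1)t},\qquad0\le t<\tau.$$

*Proof.* Write $t=s+k/K$ with $k$ an integer and $0\le s<1/K$. Put $M=\lceil K\tau\rceil$, $h_j=h(s+j/K)$, and
$$G_i(\zeta)=\sum_{j\ge0}h_{i+j}\zeta^{-j-1}.$$
Let $p$ be the characteristic polynomial of $e^{Q/K}$. Its roots lie in the closed unit disc, and $pG_i$ is a polynomial. Estimating on $|\zeta|=2$ gives $|pG_0|\le3^n$ and $|pG_M|\le3^ne^{-K\tau}$ throughout $|\zeta|\le2$.

The interval $[e^{-1},e^{-1+1/K}]$ has length greater than $1/(3K)$. It therefore contains a number $\varrho$ at distance at least $1/(6Kn)$ from the modulus of every root. On $|\zeta|=\varrho$,
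$$\Big|\sum_{j<M}h_j\zeta^{-j-1}\Big|=|G_0-\zeta^{-M}G_M|\le(18Kn)^n(1+e^{M-K\tau})\le4(18Kn)^n.$$
Since $k<M$, Cauchy's estimate gives $|h_k|\le4(18Kn)^n\varrho^{k+1}$. Finally, $k+1>Kt$. □

**Theorem 3.4** (Persistence)**.** *Fix $\sigma,\varepsilon>0$. Uniformly over targets with $\max_x\sigma_x\le\sigma$ and $|h(1)|\ge\varepsilon$, the quantity $\delta=\sup_{t\ge\tau}|h(t)|$ satisfies the following bounds.*

(i) *With at most $n$ states and $\tau\ge n$, we have $\log(1/\delta)\le(1/\pi^2+o(1))\sigma\tau\log^2n$ as $n\to\infty$.*

(ii) *With any number of states, we have $\log(1/\delta)\le(1/(2\pi)+o(1))\sigma\tau\log^2\tau$ as $\tau\to\infty$.*

*Proof.* (i) Fix $\gamma>0$, put $K=(1+\gamma)\sigma\pi^{-2}\log^2n$, and suppose that $\delta\le e^{-K\tau}$. Choose $x_1<\pi/2$ with $(2x_1/\pi)(1+\gamma)>1$, and put $R=n\sqrt{\log n}$. Uniformly for $0\le x\le x_1$,
$$\varphi(R\sec x)=(1+o(1))\frac{R\sec x}{\log n}<n\le\tau.$$
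Since $n\log(18Kn)=o(KR/\log n)$, Lemma 3.3 bounds the integrand of (3) on this range by $-(1-o(1))KR/\log n$. Elsewhere the integrand is nonpositive. Hence
$$\log\varepsilon\le\Big(1-\frac{2x_1}\pi(1+\gamma)+o(1)\Big)\frac{\sigma}{\pi^2}\log n,$$
which is false for large $n$.

(ii) Choose $R$ with $\varphi(R)=\tau$, so that $R\sim\tau\log\tau$. The integral in (3) is at most $\log\delta$. Thus
$$\log\frac1\delta\le(1+o(1))\frac{\pi R}2\Big(\frac\sigma{\pi^2}\log R+C\sigma+\log\frac1\varepsilon\Big).\qquad\square$$

## 4. A test from separated pairs

We state one testing lemma for both the unrestricted null and the null of Section 9. Given label functions $f,g$, the *speed* of a hidden generator $R$ with label map $\ell$ at a state $z$ is
$$\sum_{z'\ne z}R_{zz'}\big[(f(\ell z')-f(\ell z))^2+(g(\ell z')-g(\ell z))^2\big].$$
For $0<\kappa\le\infty$, let $\mathcal H_\kappa$ consist of the nulls with speed at most $\kappa$ at every state of positive mass. Let $N_\kappa^*$ be the cost against $\mathcal H_\kappa$, so that $N^*_\infty=N^*$.

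**Lemma 4.1** (Separated pairs)**.** *Choose an index $k$ from a finite set with probabilities $p_k$. Apply a score $r_k$, with $|r_k|\le1$, to two labels separated by a lag $t_k\ge\tau$. Suppose that the stationary mean score is at least $\delta>0$ under the target, and is nonpositive under every member of $\mathcal H$ whose stationary mean speed is at most $\kappa$. Then*
$$N_\kappa^*\le162\,\delta^{-2}\log(2/\alpha).$$

*Proof.* Record $J=\lceil80\delta^{-2}\log(2/\alpha)\rceil$ pairs with independent indices. Wait $2T$ between successive pairs, where $T\ge\max_kt_k$. Reject when the total score $\Sigma$ is at least $J\delta/2$. This uses $2J-1$ transitions.

Choose $T$ so large that, under the target, the pairs are within $\alpha/2$ of independent pairs in total variation. By Hoeffding's inequality, the probability of missing the target is at most $\alpha/2+e^{-J\delta^2/8}\le\alpha$.

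*Null operators.* Fix a member of $\mathcal H_\kappa$, restricted to its stationary support. Write $R=-H$ for its generator, $\mu$ for its stationary law and $P_t=e^{-tH}$. On $L^2(\mu)$ define
$$P=\sum_kp_kP_{t_k},\qquad A_{zz'}=\sum_kp_kP_{t_k}(z,z')\,r_k(\ell z,\ell z').$$
Let $A_s,A_a$ be the self-adjoint and skew parts of $A$. Both are dominated entrywise by $P$, so their norms are at most one. We claim that, for $0\le\theta\le1/2$,
$$\|P_T(P+2\theta A_s)P_T\|\le1+4\theta^2,\qquad\|P_T(P+2\theta A_a)P_T\|\le1+4\theta^2.\tag{5}$$

*The symmetric part.* We use the change of generator from the proof of [10, Lemma 6.2]. For a positive unit vector $w$, the rates $R_{zz'}w_{z'}/w_z$ are reversible for $\mu w^2$. Their mean speed is at most $\kappa$, because $w_zw_{z'}\le(w_z^2+w_{z'}^2)/2$. Their mean score is therefore nonpositive.

On $[0,T]$, the relative entropy of this chain with respect to the original chain started from $\mu w^2$ is $T\langle w,Hw\rangle$. Indeed, the logarithmic jump term has stationary mean zero, and the mean difference of exit rates is $\langle w,Hw\rangle$. By Pinsker's inequality, the original chain started from $\mu w^2$ has mean score at most $\sqrt{2T\langle w,Hw\rangle}$.

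Replacing the weight $w_z^2$ by $w_zw_{z'}$ changes this mean by at most
$$\sqrt{2\langle w,(I-P)w\rangle}\le\sqrt{2T\langle w,Hw\rangle},$$
by Cauchy–Schwarz. Hence $\langle w,A_sw\rangle\le2\sqrt{2T\langle w,Hw\rangle}$.

Now let $u$ be a positive unit vector, $v=P_Tu$ and $e=1-\|v\|^2$. The inequality $2xe^{-2x}\le1-e^{-2x}$ gives $2T\langle v,Hv\rangle\le e$. Thus
$$\langle v,(P+2\theta A_s)v\rangle\le1-e+4\theta\sqrt e\le1+4\theta^2.$$
The first operator in (5) is self-adjoint and entrywise nonnegative, so this bounds its norm.

*The skew part.* Put $P'=P_TPP_T$ and $A'=P_TA_aP_T$. Then $0\preceq P'\preceq I$. For a real unit vector $u$ we have $\langle u,A'u\rangle=0$, so
$$\begin{aligned}\|(P'+2\theta A')u\|^2&\le\|P'u\|^2+4\theta\|(I-P')u\|+4\theta^2\\&\le\|P'u\|^2+\|(I-P')u\|^2+8\theta^2\le1+8\theta^2.\end{aligned}$$
This proves (5).

*False alarms.* Averaging the two operators in (5) shows that the successive scores $r^{(j)}$ satisfy
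$$\mathbb E\prod_{j\le J}(1+\theta r^{(j)})=\langle\mathbf 1,[P_T(P+\theta A)P_T]^J\mathbf 1\rangle\le e^{4J\theta^2}.$$
Since $1+x\ge e^{x-x^2}$ for $|x|\le1/2$, we get $\mathbb Ee^{\theta\Sigma}\le e^{5J\theta^2}$. Taking $\theta=\delta/20$ bounds the rejection probability by $e^{-J\delta^2/80}\le\alpha$. □

## 5. A rotor with a triangular first harmonic

### 5.1. **Construction.**

The data depend on an integer $m\to\infty$. They are a width $\rho\to0$, an integer $q\ge4$, and a function $\Phi$ analytic near the closed unit disc with real $K=\Phi(0)$. A real number $x_0$ is fixed. We write $\Phi(y)$ for the boundary value at $e^{iy}$, and put $B=q^2\max|\Phi|$. Assume that on the unit circle, with $C$ independent of $m$,
$$|\operatorname{Im}\Phi|\le\tfrac12\operatorname{Re}\Phi,\qquad0<|\Phi|\le CK,\qquad|\Phi'|\le C/\rho,\tag{6}$$
and that
$$K\to\infty,\qquad\frac{B\log m}{m\rho}\to0.\tag{7}$$
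In particular, $K\le B\le m$ for large $m$.

The environment has $d=2m-1$ sites $y_j=2\pi j/d$ on the circle. Let
$$k(y)=\sum_{|s|<m}\hat k_se^{isy},\qquad\hat k_s=1-|s|/m,$$
be the Fejér kernel. It satisfies $0\le k(y)\le C\min\{m,1/(my^2)\}$ for $|y|\le\pi$. For a function $u$ on the circle define
$$T[u]_{jl}=\frac1{2\pi d}\int_{-\pi}^{\pi}k(y_j-y)\,u(y)\,k(y_l-y)\,dy.$$
The matrix $T=T[1]$ is symmetric and stochastic. In the orthonormal Fourier basis $d^{-1/2}(e^{isy_j})_j$, $|s|<m$, the entries of $T[u]$ are
$$\hat k_s\,\hat u_{s-s'}\,\hat k_{s'}.\tag{8}$$

Put $r=e^{-\rho}$, and let $p(y)=(1-r^2)/|1-re^{iy}|^2$ be the Poisson kernel. Let $\psi_j$ be proportional to $p(y_j-\rho x_0)$, with $\psi_j>0$ and $\sum_j\psi_j^2=1$. We claim that
$$(T\psi)_j/\psi_j=1+O(1/(m\rho)).\tag{9}$$

To see this, write $p(y)=\sum_sr^{|s|}e^{isy}$. The matrix $T$ multiplies frequency $s$ by $(1-|s|/m)^2$ when $|s|<m$. Using the same formula for $|s|\ge m$ makes an error $O(\rho^{-1}e^{-m\rho})=O(m^{-10})$, whereas $p\ge\rho/3$. With $\zeta=re^{iy}$,
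$$\Big|\sum_{s\ge1}s\zeta^s\Big|\le\frac1{|1-\zeta|^2}\le\frac{Cp}\rho,\qquad\Big|\sum_{s\ge1}s^2\zeta^s\Big|\le\frac2{|1-\zeta|^3}\le\frac{Cp}{\rho^2}.$$
This proves (9). By (7), the numbers $U_j=B((T\psi)_j/\psi_j-1)$ tend to zero uniformly.

The rotor angle $\theta$ takes $q$ equally spaced values, with step $\vartheta=2\pi/q$. Define
$$a_{\pm1}=\frac12\Big(\frac{\operatorname{Re}\Phi}{1-\cos\vartheta}\mp\frac{\operatorname{Im}\Phi}{\sin\vartheta}\Big),\qquad a_0=B-a_1-a_{-1}.$$
These functions are positive, by (6) and $8/q^2\le1-\cos\vartheta\le\sin\vartheta$. They satisfy $\sum_sa_se^{is\vartheta}=B-\Phi$.

The *rotor chain* $G$ has the jumps
$$\begin{aligned}(j,\theta)&\to(l,\theta+s\vartheta)&&\text{at rate }T[a_s]_{jl}\,\psi_l/\psi_j,\quad s=0,\pm1,\\
(j,\theta)&\to(j,\theta\pm\vartheta)&&\text{at the additional rate }\frac{1-U_j}{2(1-\cos\vartheta)}\text{ each}.\end{aligned}$$
Since each $T[a_s]$ is symmetric, $\pi(j,\theta)=\psi_j^2/q$ is stationary. The adjoint $G^\sharp$ is obtained by exchanging $a_1$ and $a_{-1}$, that is, by reflecting $\theta$. For large $m$, the exit rates are at most $CB$, and $\psi_j^2\ge m^{-5}$ and $\pi\ge m^{-6}$.

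Let $Y\in(-\pi,\pi]$ denote the stationary position $y_j$. A Riemann sum shows that $Y/\rho$ converges in law to the density
$$\frac2\pi\big(1+(x-x_0)^2\big)^{-2}.\tag{10}$$
The summands are dominated by a constant multiple of this density.

### 5.2. **Decay, dissipation and asymmetry.**

Define
$$M=I+B(I-T)+T[\Phi],\qquad\chi(t)=\mathbb E\,e^{i(\theta_t-\theta_0)},\qquad\mathfrak s=(a_1-a_{-1})\log\frac{a_1}{a_{-1}}.$$

**Lemma 5.1** (Rotor estimates)**.** *Assume (6) and (7). There is $\Lambda=m^3(CK)^d$ such that, for large $m$:*

(a) *The isometry $v\mapsto v_je^{i\theta}/\psi_j$ from $\mathbb C^d$ into $L^2(\pi)$ intertwines $-M$ with $G$. In particular, $\chi(t)=\psi^\top e^{-tM}\psi$.*

(b) *The spectrum of $M$ lies in $[K+1,B+1]$, and its resolvent has norm at most $\Lambda$ at distance at least one from this interval. Each of $\|e^{-tM}\|$, $\|e^{tG}e^{i\theta}\|_\infty$ and $\|e^{tG^\sharp}e^{i\theta}\|_\infty$ is at most $\Lambda e^{-Kt}$. Moreover, $\log\Lambda=o(K\tau)$ uniformly in $\tau\ge d$.*

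(c) *The local dissipation at $(j,\theta)$ is at most $(T[\mathfrak s]\psi)_j/\psi_j$.*

(d) *We have $\psi^\top T[\Phi]\psi=\mathbb E\Phi(Y)+o(1)$ and $\chi(1)=\mathbb Ee^{-1-\Phi(Y)}+o(1)$.*

*Proof.* (a) Applying $G$ to $v_je^{i\theta}/\psi_j$ replaces $v_j$ by
$$(T[B-\Phi]v)_j-(B+U_j)v_j-(1-U_j)v_j=-(Mv)_j.$$

(b) The function $\Phi$ has no negative Fourier coefficients. By (8), $M$ is triangular in the Fourier basis, with diagonal entries
$$1+B(1-\hat k_s^2)+K\hat k_s^2\in[K+1,B+1].$$
Its strictly triangular part has norm at most $CK$. The Neumann and Duhamel series in that part both stop after $d$ terms. The first gives the resolvent bound. The second gives
$$\|e^{-tM}\|\le e^{-(K+1)t}\sum_{i<d}\frac{(CKt)^i}{i!}\le(CK)^de^{-Kt}.$$
The supremum bounds follow from (a), from $\psi_j\ge m^{-3}$, and from reflection. The estimate of $\log\Lambda$ holds because $K\to\infty$.

(c) Use subadditivity over the integration variable $y$. The jumps with $s=0$ and the additional rotor jumps carry symmetric flux.

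(d) Write $|y-y'|$ for distance on the circle. The Fejér bound and $\psi_j\psi_l\le(\psi_j^2+\psi_l^2)/2$ give
$$\sum_{j,l}\frac{\psi_j\psi_l}{2\pi d}\int k(y_j-y)k(y_l-y)\big(|y_j-y|+|y-y_l|\big)\,dy\le\frac{C\log m}m.\tag{11}$$
Together with (6), (7) and (9), this implies
$$\sum_j\psi_j^2\,\big|(T[\Phi]\psi)_j/\psi_j-\Phi(y_j)\big|=o(1),$$
which proves the first assertion. It also follows from (11) that $\mathbb E|Y_t-Y_0|\le CB\log m/m$ for $t\le1$.

By (a), $Ge^{i\theta}=-V(y_j)e^{i\theta}$, where $V(y_j)=1-U_j+(T[\Phi]\psi)_j/\psi_j$. The preceding estimates give
$$\sup_{0\le t\le1}\mathbb E|V(Y_t)-1-\Phi(Y_0)|=o(1).$$
This quantity bounds the modulus of the derivative of
$$t\mapsto\mathbb E\big[e^{i(\theta_t-\theta_0)}e^{-(1-t)(1+\Phi(Y_0))}\big].$$
Compare the values at $t=0$ and $t=1$. □

We now choose $\Phi$ to trace the parabola of Lemma 3.1.

**Lemma 5.2** (Logarithmic profile)**.** *Fix $c_*>0$. Take $q=4$ or $q=\lfloor\log m\rfloor$, and put*
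$$\rho=\frac{\log^7m}m,\qquad c=c_*\Big(1-\frac1{\log m}\Big),\qquad\Phi(z)=c\Big(\log^2\frac{1-rz}{1-r}+\frac{5\pi^2}4\Big).$$
*Then (6) and (7) hold, $K\sim c_*\log^2m$, and the local dissipation of $G$ is everywhere at most*
$$\frac{c\pi^2}{\cos^2(\pi/q)}\big(1+O(\log^{-7}m)\big).$$
*For a suitable $x_0$ depending only on $c_*$, the number $\operatorname{Im}\chi(1)$ has a nonzero limit.*

*Proof.* On the unit circle write $\log((1-rz)/(1-r))=u+iv$. Then $0\le u\le\log(2/(1-r))$ and $|v|<\pi/2$. Hence
$$\operatorname{Re}\Phi\ge c(u^2+\pi^2),\qquad|\operatorname{Im}\Phi|\le c\pi u,\qquad|\Phi'|\le\frac{2c(u+\pi/2)e^{-u}}{1-r}.$$
Also $K\sim c_*\log^2m$, $|\Phi|\le CK$ and $B=O(\log^4m)$. This proves (6) and (7).

Put $x=|a_1-a_{-1}|/(a_1+a_{-1})$, so that $x\le|\operatorname{Im}\Phi|/\operatorname{Re}\Phi$. Then $(1-x^2)\operatorname{Re}\Phi\ge cu^2$. Since $\operatorname{artanh}x\le x/(1-x^2)$,
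$$\mathfrak s=2(a_1+a_{-1})\,x\operatorname{artanh}x\le\frac{(\operatorname{Im}\Phi)^2}{\cos^2(\pi/q)\,(1-x^2)\operatorname{Re}\Phi}\le\frac{c\pi^2}{\cos^2(\pi/q)}.$$
Lemma 5.1(c) and (9) give the dissipation bound.

By Lemma 5.1(d) and (10), $\operatorname{Im}\chi(1)$ converges to a positive multiple of
$$\int_{\mathbb R}\frac{\operatorname{Im}\exp[-c_*\log^2(1-ix)]}{(1+(x-x_0)^2)^2}\,dx.$$
The numerator is integrable and is not identically zero. The Fourier transform of $(1+x^2)^{-2}$ is a multiple of $(1+|\xi|)e^{-|\xi|}$ and has no zeros. So this convolution is nonzero for some $x_0$. □

## 6. Tail cancellation and a three-label readout

The best dissipation constant requires $q\to\infty$. Lemma 5.1 does not control the higher harmonics of such a rotor, so we read it through labels that see only the first. In this section $G$ is the chain of Lemma 5.2 with $q=\lfloor\log m\rfloor$. All estimates are uniform in $\tau\ge d$.

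When extra states are free, part of the remaining correlation can be cancelled by slow modes of very small weight.

**Lemma 6.1** (Tail cancellation)**.** *Fix $0<b<\pi/2$. For large $m$ there is a finite sum $\tilde\chi(t)=\sum_ic_ie^{-\lambda_it}$, with complex $c_i\ne0$, such that*
$$0<\lambda_i\le2K,\qquad\sum_i|c_i|\le e^{-\tau},\qquad\sup_{t\ge\tau}|\chi(t)-\tilde\chi(t)|\le e^{-bK\tau}.$$
*If $b<1$, the empty sum has these properties.*

*Proof.* The last assertion follows from Lemma 5.1(b). In general, fix $b'\in(2b/\pi,1)$, and put $k=b'K$ and $A=\pi k\tau/2$.

Let $\mu$ be a complex measure on $[\tau,\infty)$ with Laplace transform $\hat\mu$. We claim that
$$\|\mu\|_{\rm TV}\le e^A\quad\text{and}\quad\sup_{\lambda>0}|\hat\mu(\lambda)|\le e^\tau\qquad\Longrightarrow\qquad\Big|\int\chi\,d\mu\Big|\le1.\tag{12}$$

The function $u=\log|\hat\mu|-\tau$ is at most $A-\tau\operatorname{Re}\lambda$ in the right half-plane, and is nonpositive on the positive axis. The map $w=\sqrt{\lambda^2-k^2}$ sends the right half-plane slit along $(0,k]$ onto the right half-plane. It sends the slit to $i[-k,k]$.

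The function $u+\tau\operatorname{Re}w$ is bounded above. It is at most zero on the slit and at most $A$ on the imaginary $\lambda$-axis. That axis has harmonic measure $(2/\pi)\operatorname{Re}\arctan(w/k)$. The maximum principle therefore gives
$$u(\lambda)\le-k\tau\operatorname{Re}\Xi(\lambda/k),\qquad\Xi(x)=\sqrt{x^2-1}-\arctan\sqrt{x^2-1}.$$
Here $\Xi'(x)=\sqrt{1-x^{-2}}$. Thus $\Xi$ is positive and increasing on $(1,\infty)$, and $|\Xi'|\le\sqrt2$ for $\operatorname{Re}x>1$.

On the contour at distance one from $[K+1,B+1]$, it follows that
$$|\hat\mu|\le\exp[-k\tau\,\Xi(1/b')+3\tau].$$
Along this contour,
$$\int\chi\,d\mu=\frac1{2\pi i}\oint\hat\mu(\lambda)\,\psi^\top(\lambda-M)^{-1}\psi\,d\lambda.$$
Since $\log(B\Lambda)=o(K\tau)$, this proves (12) for large $m$.

By (12) and the Hahn–Banach theorem, $\chi$ lies in the closure in $C_0[\tau,\infty)$ of the convex balanced set
$$\Big\{v+\sum_ic_ie^{-\lambda_it}:\ \|v\|_\infty\le e^{-A},\ \lambda_i>0,\ \sum_i|c_i|\le e^{-\tau}\Big\},$$
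where the sums are finite. Choose a sum within $2e^{-A}$ of $\chi$, and discard its terms with $\lambda_i>2K$. The error is then at most $2e^{-A}+e^{-2K\tau}\le e^{-bK\tau}$. □

**Lemma 6.2** (Readout)**.** *Fix $0<b<\pi/2$. For large $m$ there is a three-label target with the following properties.*

(a) *Its maximal local dissipation exceeds that of $G$ by at most $CB^2e^{-\tau}$.*

(b) *For suitable $f,g$, we have $h(1)=\operatorname{Im}\chi(1)/(288e)+o(1)$.*

(c) *Its cost satisfies $\log N^*\ge(2b-o(1))K\tau$.*

*For $b<1$, the target does not depend on $b$ or $\tau$ and has $O(m\log^2m)$ states.*

*Proof. The labels.* The labels are the three cube roots of unity. Cutting $[0,1]$ at no more than $2q$ points gives a finite random variable $\xi_0$ and a label map $\zeta_0(\theta,\xi_0)$ such that, for each $\theta$,
$$\Pr\{\zeta_0=a\}=\tfrac13\big(1+\tfrac12\operatorname{Re}(\bar ae^{i\theta})\big).$$
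Let $\xi$ consist of $\xi_0$, two uniform cube roots $\xi_1,\xi_2$, and a uniform selector in $\{0,1,2\}$, all independent. The label $\zeta$ is $\zeta_0$, $\xi_1$ or $\xi_2$, according to the selector.

Write $\mathsf E$ for averaging over $\xi$, and put $F_a=3\cdot\mathbf 1_{\{\zeta=a\}}=1+2\operatorname{Re}(\bar a\zeta)$. Then
$$\mathsf E\zeta=\frac{e^{i\theta}}{12},\qquad F^0_a:=\mathsf EF_a=1+\tfrac16\operatorname{Re}(\bar ae^{i\theta}).$$

*The generator.* Take the sum $\tilde\chi$ of Lemma 6.1, empty if $b<1$, and put $\eta=\frac14(\sum_i|c_i|)^{1/2}$. Introduce a register $(i,\omega)$. The index $i$ has law proportional to $|c_i|$, and $\omega$ is an independent uniform cube root. Put $\omega'=\omega\bar c_i/|c_i|$. If the sum is empty, omit the register and every term below that contains $\eta$; the state count in the statement then follows.

Run three independent motions: the chain $G$, refreshing of $\xi$ at rate $3K$, and refreshing of $\omega$ at rate $\lambda_i$. Let $L_0$ be their joint generator plus $\Pi-I$, where $\pi$ is now the product law. Define real operators
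$$A_1v=\eta\big(\omega\langle\xi_1,v\rangle+\bar\omega\langle\bar\xi_1,v\rangle\big),\qquad A_2v=\eta\big(\xi_2\langle\omega',v\rangle+\bar\xi_2\langle\bar\omega',v\rangle\big).$$
They annihilate constants and have mean-zero range. Also
$$A_1^2=A_2^2=A_1A_2=0,\qquad A_1\mathsf E=\mathsf EA_2=0.$$
Put $S=(I+A_2)(I+A_1)$, so that $S^{-1}=I-A_1-A_2$. The target generator is $Q=S^{-1}L_0S$.

We have $Q\mathbf 1=0$ and $\pi Q=0$. The entries of $S-I$ are bounded by $C\eta\pi_y$, and $L_0$ and $L_0^\sharp$ have supremum operator norm at most $CB$. Therefore
$$|(Q-L_0)_{xy}|\le CB\eta\,\pi_y=o(\pi_y).$$
Thus $\Pi-I+(Q-L_0)$ is a generator with all rates positive and local dissipation $O(B^2\eta^2)$. It follows that $Q$ is an irreducible generator, and subadditivity gives (a).

For (b), take $f=\operatorname{Re}\zeta$ and $g=\operatorname{Im}\zeta$. Then $h(1)=\frac12\operatorname{Im}\langle\zeta,e^Q\zeta\rangle$, and $\langle\zeta,e^Q\zeta\rangle=e^{-1}\chi(1)/144+o(1)$.

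*Connected correlations.* For $l\ge1$, labels $a_0,\dots,a_l$ and gaps $t_1,\dots,t_l\ge\tau$, put
$$\Gamma=\pi\big(F_{a_0}(e^{t_1Q}-\Pi)F_{a_1}\cdots(e^{t_lQ}-\Pi)F_{a_l}\big).$$
We claim that
$$|\Gamma|\le C^l\min\{e^{-l\tau},\ \Lambda^2e^{-bK\tau}\}.\tag{13}$$
The first bound follows from the refresh at rate one and the boundedness of $S$ and $S^{-1}$ in supremum norm.

For the second, put $D_t=\mathsf E(e^{tL_0}-\Pi)$, and note that $\mathsf E$ commutes with $L_0$. In supremum operator norm,
$$e^{tQ}-\Pi=(I-A_2)D_t(I+A_1)+O(e^{-3Kt}).$$
Put $u_a=\frac{2\eta}3\operatorname{Re}(\bar a\omega)$ and $u_a'=\frac{2\eta}3\operatorname{Re}(\bar a\omega')$. For $v$ independent of $\xi$, direct averaging gives
$$\mathsf E(I+A_1)F_a(I-A_2)v=F_a^0v+u_a\pi(v)-\pi(u_a'v)\mathbf 1.$$
The term $A_1F_aA_2v$ vanishes because, given the selector, $F_a$ depends on at most one of $\xi_1,\xi_2$.

Since $\pi D_t=0$ and $D_t\mathbf 1=0$, the two rank-one terms contribute only at the ends of the product. Hence
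$$\Gamma=\pi\big((F^0_{a_0}-u'_{a_0})D_{t_1}F^0_{a_1}\cdots F^0_{a_{l-1}}D_{t_l}(F^0_{a_l}+u_{a_l})\big)+O(C^le^{-3K\tau}).$$
Terms containing exactly one of $u_{a_l},u'_{a_0}$ vanish on averaging over $\omega$. With $t=t_1+\dots+t_l$, we obtain
$$\Gamma=\pi\big(F^0_{a_0}D_{t_1}\cdots D_{t_l}F^0_{a_l}\big)-\frac{e^{-t}}{72}\operatorname{Re}\big(a_0\bar a_l\tilde\chi(t)\big)\,\Theta+O(C^le^{-3K\tau}).\tag{14}$$
Here $\Theta$ is the expectation under $G$ of the product of the interior factors $F^0_{a_1},\dots,F^0_{a_{l-1}}$. Thus $|\Theta|\le C^l$, and $\Theta=1$ when $l=1$.

If $l=1$, the first term of (14) equals $\frac{e^{-t}}{72}\operatorname{Re}(a_0\bar a_1\chi(t))$, and Lemma 6.1 gives (13). If $l\ge2$, apply Lemma 5.1(b) at the right end of the first term, and its adjoint version at the left end. This bounds the first term by $C^l\Lambda^2e^{-2K\tau}$. Since $t\ge2\tau$, we also have $|\tilde\chi(t)|\le e^{-bK\tau}+\Lambda e^{-2K\tau}$. This proves (13).

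*Predictive laws.* Use the second bound in (13) for $l\le4K$ and the first for $l>4K$. This gives
$$\delta:=\sum_{l\ge1}2^l\sup|\Gamma|\le e^{-(b-o(1))K\tau},$$
where the supremum runs over all labels and all $l$ gaps.

Fix a record. Let $\mathcal L_k$ be $3^{k+1}$ times the probability of its first $k+1$ labels, with $\mathcal L_{-1}=1$. Write each transition operator as $\Pi+(e^{tQ}-\Pi)$, and group the terms by their last factor $\Pi$. Since $\pi(F_a)=1$,
$$\mathcal L_k=\mathcal L_{k-1}+\sum_{l=1}^k\mathcal L_{k-l-1}\,\Gamma(a_{k-l},\dots,a_k).$$
For $\delta\le1/2$, induction gives $|\mathcal L_k/\mathcal L_{k-1}-1|\le\delta$, because the induction hypothesis implies $\mathcal L_{k-l-1}\le2^l\mathcal L_{k-1}$. So every conditional label probability is within $\delta/3$ of $1/3$. A causal choice of gaps does not alter these conditional probabilities.

Compare with the reversible three-state chain that refreshes uniformly at rate $3K$. Both initial label laws are uniform. The bound (1) applies with $\mathcal I\le C(\delta+e^{-3K\tau})^2$ and proves (c). □

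## 7. The matched laws

**Theorem 7.1** (Worst-case cost)**.** *For every $\sigma>0$ there is $\varepsilon_0>0$ such that, for fixed $0<\varepsilon\le\varepsilon_0$ and $0<\alpha<1/2$,*
$$\lim_{n\to\infty}\ \sup_{\tau\ge n}\left|\frac{\log W_n(\tau)}{\tau\log^2n}-\frac{2\sigma}{\pi^2}\right|=0,\qquad\lim_{\tau\to\infty}\frac{\log W_\infty(\tau)}{\tau\log^2\tau}=\frac\sigma\pi.$$
*The upper bounds hold for every fixed $\varepsilon>0$. The lower bounds need only three labels.*

*Proof. Upper bounds.* Choose $t\ge\tau$ at which $|h(t)|$ is at least half its supremum on $[\tau,\infty)$. At this lag use the score
$$\tfrac12\operatorname{sgn}(h(t))\,\big(f(x)g(y)-g(x)f(y)\big).$$
Its mean is $|h(t)|$ under the target and zero under every null. Lemma 4.1 with $\kappa=\infty$ and Theorem 3.4 give both upper bounds.

*Lower bounds.* Take $c_*=\sigma/\pi^2$ in Lemma 5.2. The targets of Lemma 6.2 have local dissipation at most
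$$\sigma\big(1-1/\log m+O(\log^{-2}m)\big),$$
which is less than $\sigma$ for large $m$. Their $|h(1)|$ tends to a positive number depending only on $\sigma$. Let $\varepsilon_0$ be half that number. These targets are then admissible for large $m$.

For $W_n$, take $b<1$ and $m=\lfloor n/\log^3n\rfloor$. For large $n$ the target has at most $n$ states, and $d\le n\le\tau$. Also $K\sim\sigma\pi^{-2}\log^2n$. Apply Lemma 6.2(c) and let $b\uparrow1$.

For $W_\infty$, take $m=\lfloor\tau/2\rfloor$. Then $d\le\tau$ and $K\sim\sigma\pi^{-2}\log^2\tau$. Apply Lemma 6.2(c) and let $b\uparrow\pi/2$. □

*Remark* 7.2. The network used for $W_n$ does not depend on $\tau$. Hence the supremum of the exponents $\limsup_{\tau\to\infty}\tau^{-1}\log N^*$ over admissible targets with at most $n$ states is also $(2\sigma/\pi^2+o(1))\log^2n$.

## 8. Fully observed networks

A rotor with four positions needs no readout, because its only higher harmonic is reversible.

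**Theorem 8.1** (Full observation)**.** *For every $\sigma>0$ there is $\varepsilon_0>0$ such that, for fixed $0<\varepsilon\le\varepsilon_0$ and $0<\alpha<1/2$,*
$$\frac1{\pi^2}-o(1)\le\frac{\log W_n^{\rm id}(\tau)}{\sigma\tau\log^2\min\{n,\tau\}}\le\frac1\pi+o(1)$$
*as $\min\{n,\tau\}\to\infty$. For $n\le\tau$, the upper constant can be replaced by $2/\pi^2$.*

*Proof.* The upper bounds follow from Theorem 7.1. Since $W_n^{\rm id}$ is nondecreasing in $n$, it suffices to prove the lower bound for $n\le\tau$.

Use Lemma 5.2 with $q=4$, $c_*=\sigma/(2\pi^2)$ and $m=\lfloor n/8\rfloor$, and put $Q=G+\Pi-I$. This network has at most $n$ states, and its local dissipation is at most $\sigma$ for large $n$. For $f=\cos\theta$ and $g=\sin\theta$ we have $h(1)=\operatorname{Im}\chi(1)/(2e)$, which has a nonzero limit.

Let $J$ be the half-turn $\theta\mapsto\theta+\pi$. The generator
$$R=\tfrac12(Q+Q^\sharp)+K(J-I)$$
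is reversible for $\pi$. Both $Q$ and $R$ commute with $J$.

On $J$-even functions, the rotor steps $\pm\pi/2$ have the same effect, so $Q=Q^\sharp=R$ there. The $J$-odd functions are the harmonics $e^{\pm i\theta}$, with coefficients depending on $j$. On them $R\preceq-2K$, and Lemma 5.1 controls $e^{tQ}$. Hence
$$\|e^{tQ}-e^{tR}\|\le2\Lambda e^{-Kt}.$$
The refresh gives $e^{tR}(x,y)\ge\pi_y/2$ for $t\ge1$. For $t\ge\tau$, therefore,
$$D_{\rm KL}\big(e^{tQ}(x,\cdot)\,\|\,e^{tR}(x,\cdot)\big)\le\frac2{\pi_x}\|e^{tQ}-e^{tR}\|^2\le8m^6\Lambda^2e^{-2K\tau}.\tag{15}$$
By (1), $\log N^*\ge(2-o(1))K\tau$. Finally, $2K\sim\sigma\pi^{-2}\log^2n$. □

*Remark* 8.2. For a fully observed normal generator, let $\gamma_{\rm irr}$ be the least damping of a non-real eigenvalue. Then $|h(1)|\le e^{-\gamma_{\rm irr}}$. The exponent $2\gamma_{\rm irr}$ of [1, Eq. (3)] is thus at most $2\log(1/\varepsilon)$, whatever the size. The growth with $n$ in Theorem 8.1 requires nonnormality.

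The next result explains why dissipation is bounded state by state.

**Proposition 8.3** (Mean dissipation does not suffice)**.** *For every $\sigma>0$ there are $\varepsilon,c'>0$ with the following property. For fixed $\alpha$ and all large $n$, some fully observed network with at most $n$ states has $\sum_x\pi_x\sigma_x\le\sigma$, has $|h(1)|\ge\varepsilon$, and satisfies $\log N^*\ge c'n^{1/8}\tau$ for all $\tau\ge n$.*

*Proof.* Repeat the preceding construction with $x_0=1$, $\rho=m^{-1/2}$ and
$$\Phi(z)=c\Big(\frac{1-rz}{1-r}\Big)^{1/4},$$
where $c>0$ is fixed. Here $|\arg\Phi|\le\pi/8$ and $K\sim cm^{1/8}$, and (6) and (7) hold. So (15) gives the cost bound.

The estimate of $\mathfrak s$ in the proof of Lemma 5.2, with $q=4$ and $x\le1/2$, gives $\mathfrak s\le\operatorname{Re}\Phi$. Also $|\Phi(\rho x)|\le Cc(1+|x|)^{1/4}$. By Lemma 5.1(c),(d) and the domination in (10), the mean dissipation is at most $Cc+o(1)$, with $C$ absolute.

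Let $X$ have density (10). Then $\operatorname{Im}\chi(1)$ tends to $e^{-1}\operatorname{Im}\mathbb Ee^{-c(1-iX)^{1/4}}$. The function $\operatorname{Im}(1-ix)^{1/4}$ is odd and is negative for $x>0$. The density of $X$ is larger at each $x>0$ than at $-x$. So this limit has a nonzero derivative at $c=0$. Any sufficiently small $c$ meets both requirements. □

## 9. A speed limit on the null restores the exponential law

The comparators in our lower bounds move the observables at rates of order $K$, which grow with $n$. Some such growth is necessary for fully observed targets. The reason is the mechanism found in [10]: relaxation that is too fast for equilibrium is itself evidence of nonequilibrium.

**Theorem 9.1** (Uniform exponential cost)**.** *Let $Q$ be any fully observed target, and let $f,g$ satisfy $|h(1)|\ge\varepsilon>0$. Define $\mathcal H_\kappa$ using these $f,g$. There is an absolute constant $C$ such that, for all $\tau>0$, $0<\kappa<\infty$ and $0<\alpha<1/2$,*
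$$N_\kappa^*\le C\varepsilon^{-4}\exp\big(71\kappa\tau/\varepsilon^2\big)\log(2/\alpha).$$

*Proof.* Put $L=8\kappa/\varepsilon^2$ and $m=\lceil L\tau\rceil$. Define
$$p(x)=\sum_{j=m}^{2m}\binom{2m}jx^j(1-x)^{2m-j}=\sum_{k=m}^{2m}c_kx^k,\qquad Z=\sum_k|c_k|.$$
Then $1\le Z\le9^m$. Markov's inequality for the binomial law gives $0\le1-p(x)\le\min\{1,2(1-x)\}$ on $[0,1]$. Thus
$$\big(1-p(e^{-\lambda/L})\big)^2\le2\lambda/L,\qquad\lambda\ge0.\tag{16}$$
The operator $\Psi=p(e^{Q/L})$ involves only lags $k/L\ge\tau$.

*Case 1: both $\|f-\Psi f\|$ and $\|g-\Psi g\|$ are at most $\varepsilon/2$.* The sum
$$\sum_kc_kh(1+k/L)=\tfrac12\big(\langle f,e^Q\Psi g\rangle-\langle g,e^Q\Psi f\rangle\big)$$
is within $\varepsilon/2$ of $h(1)$. So $|h(t)|\ge\varepsilon/(2Z)$ at some $t\ge\tau$. Use the antisymmetric score of Section 7 at this lag.

*Case 2: one of the two norms exceeds $\varepsilon/2$.* By symmetry, assume that $v=g-\Psi g$ has $\|v\|>\varepsilon/2$. Full observation makes $v$ a function of the label, and $\|v\|_\infty\le2Z$. Choose the lag $k/L$ with probability $|c_k|/Z$, and use the score
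$$2v(x)\big(g(x)-Z\operatorname{sgn}(c_k)g(y)\big)-v(x)^2-\varepsilon^2/8.$$
Its modulus is at most $13Z^2$. Its target mean is $\|v\|^2-\varepsilon^2/8\ge\varepsilon^2/8$.

Now take a null with generator $-H$ and mean speed at most $\kappa$, and lift $v,g$ to its hidden states. Then $\langle g,Hg\rangle\le\kappa/2$. Put $v'=g-p(e^{-H/L})g$. By (16), $\|v'\|^2\le\kappa/L=\varepsilon^2/8$. The null mean of the score is
$$2\langle v,v'\rangle-\|v\|^2-\varepsilon^2/8\le\|v'\|^2-\varepsilon^2/8\le0.$$

In both cases, after normalizing the score, Lemma 4.1 applies with $\delta=\varepsilon^2/(104\cdot81^m)$. The result follows from $m\le L\tau+1$ and $64\log3<71$. □

*Remark* 9.2. Consider a spin system of any size, with arbitrary interactions, in which $f,g$ together depend on $k$ spins. If each observed spin changes at rate at most $r_0$ under the null, we may take $\kappa=8kr_0$. The bound is then independent of the number of sites.

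For the networks of Theorem 8.1 with $n=\lfloor\tau\rfloor$, the estimate (15) also holds with $Q^\sharp$ in place of $R$. Distinguishing such a network from its own time reversal therefore takes at least $\exp[(\pi^{-2}-o(1))\sigma\tau\log^2\tau]$ snapshots. Excluding all of $\mathcal H_\kappa$, for fixed $\kappa$, takes only $e^{O(\tau)}$.

**Outlook.** For fully observed networks with $n\le\tau$, a factor of two remains between our constants. We also do not know whether local spin systems with bounded rates can have superexponential cost against the unrestricted null. Their dissipation $\sigma_x$ is typically extensive, so Theorem 7.1 gives no bound uniform in their size.

## 10. Relation to prior work

The observation contract, the hidden-equilibrium null and the relative-entropy method behind (1) are due to Aznagulov [1]. Petkov [10] introduced symmetric scores that detect overly fast relaxation, and the change of generator used in Lemma 4.1. The skew half of that lemma is a deterministic-count relative of [1, Eq. (8)]. The exponent theorems in those papers fix the state space before letting $\tau$ grow. Theorem 8.1 shows that the size-independent exponential upper bound of [10, Theorem 9.1] has no analogue for general networks, even at bounded local dissipation.

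Ohga, Ito and Kolchinsky [9], Shiraishi [11], and Van Vu, Vo and Saito [12] bound correlation asymmetry from above by thermodynamic quantities. Theorem 3.4 goes in the other direction: an upper bound on dissipation forces an existing asymmetry to persist. The first inequality of Lemma 3.1 is a statewise version of the Cauchy–Schwarz estimates used in that literature; see also [2]. Xu, Kolchinsky, Delvenne and Ito [13] confine the numerical range to an ellipse determined by escape rates and affinities.

Kolchinsky, Ohga and Ito [5] bound spectral shifts by mean entropy production and a normalized activity, which can grow with the size of the network. Nagayama, Kolchinsky and Ito [8] relate nonnormal dissipation to faster relaxation for Ornstein–Uhlenbeck processes.

The closest algebraic precedent for our construction is Kahan's work [4] on nearly Hermitian matrices. There a triangular Toeplitz example shows that eigenvalue displacement can exceed the perturbation norm by a factor logarithmic in the dimension. The Riemann–Liouville semigroup [3] is a continuous model of the same effect. These examples suggested the logarithmic profile. Sections 5 and 6 realize the effect with positive rates, at optimal local entropy production, and for whole observation records. The harmonic-measure arguments use classical tools [6], and the filter in Section 9 is an incomplete polynomial in the sense of Lorentz [7].
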